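# COHERENT ESTIMATION OF CONDITIONAL MOMENT FUNCTIONALS: A SMOOTHNESS THRESHOLD AND THE PRICE OF COHERENCE

Claude

*Autonomous unpublished manuscript*

Conditional variance, correlation and skewness functions can be much smoother than the conditional moments from which they are formed. Estimators designed for one functional at a time exploit this, but the resulting curves need not belong to any one conditional distribution. We ask when a single estimated distribution can serve all functionals. Responses are bounded, the predictor has dimension $d$, the moments involved have Hölder smoothness $\alpha$, and the risk is root mean integrated squared error.

If $\alpha\ge d/2$, one estimator attains the rate $n^{-\beta/(2\beta+d)}$ for every sufficiently smooth functional whose curve has smoothness $\beta$, for all $\beta$ and all designs. If $\alpha<d/2$ and the response is at least bivariate, no estimator does. Below the threshold we find the exact price of coherence for finite families of functionals, assuming $\alpha\le1/2$, a design density bounded above and below, and moments away from the boundary of the moment space. In the worst case over such families it is $n^{-3\alpha/(4\alpha+d)}$ for $\alpha\ge d/8$ and, with at least four response components, $n^{-8\alpha/(8\alpha+3d)}$ for $\alpha<d/8$. For a scalar predictor this covers every $\alpha$ below the threshold.

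Key words: Adaptation; Conditional distribution; Covariance function; Exponential weights; Minimax rate; Moment functional; Plug-in estimation; Reconciliation.

## 1. Introduction

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)\in[0,1]^d\times[-1,1]^p$, and let $P_x$ be the law of $Y$ given $X=x$. For a list $\Gamma=(\gamma_1,\dots,\gamma_k)$ of distinct nonzero multi-indices and a law $Q$, let $\mu(Q)$ be the vector of moments $\int y^{\gamma_l}dQ$, and put $\mu(x)=\mu(P_x)$. For a smooth function $G$ we write $G(Q)=G(\mu(Q))$. The curves to be estimated are

$$g(x)=G(P_x)=G(\mu(x)).\tag{1}$$

Müller (2007) observed that substituting local linear moment estimates into $G$ produces a bias governed by the moments rather than by $g$. He repaired this with a correction involving the Hessian of $G$. Each functional then receives its own correction, and the relations between functionals are lost.

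**Example 1:** *Conditional Variance Function.* The plug-in estimate $\hat\mu_2-\hat\mu_1^2$ has a bias proportional to the squared slope of the mean, even when the variance is constant. The corrected estimate removes this term, but is no longer the variance implied by $\hat\mu_1$ and $\hat\mu_2$.

**Example 2:** *Conditional Covariance Function.* The second moment matrix $S$ and the covariance matrix $\Sigma$ of any law differ by a matrix of rank at most one. If $S$ and $\Sigma$ are estimated separately, each with its best bandwidth, there is in general no law to which both estimates belong.

**Example 3:** *Conditional Correlation Function.* A constant or linear correlation may accompany rapidly varying means and scales. One would like an estimated distribution to reproduce it accurately, without being told that the correlation is the simple feature.

We call an estimator *coherent* if it reports one probability law $\hat Q_x$ for each $x$, so that every curve (1) is estimated by $G(\hat Q_x)$. The question is whether the plug-in principle can be repaired once, for all functionals, so that the error for each $g$ reflects the smoothness $\beta$ of that curve.

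In integrated risk the answer depends on the smoothness $\alpha$ of the moments. It is yes for $\alpha\ge d/2$ (Theorem 1) and, for $p\ge2$, no for $\alpha<d/2$ (Theorem 2). Theorem 3 gives upper bounds that match the lower bounds when $\alpha\le1/2$, under regularity conditions on the design and the moments. For instance, take these conditions, $d=1$, $p\ge2$, and twice differentiable curves $g$ arising from sufficiently smooth $G$. Separate estimators attain $n^{-2/5}$ when $\alpha>1/5$. A coherent estimator attains it for all such curves when $\alpha>2/7$, and cannot when $\alpha<2/7$.

For a single variance function with $d=1$, the usual rate is attainable exactly when $\alpha\ge\beta/(4\beta+2)$ [Wang et al. (2008), Shen et al. (2020)]. Estimates that can be plugged into many real-valued functionals were studied by Bickel and Ritov (2003), Qiu, Luedtke and Carone (2021) and Cho et al. (2024). Our targets are instead curves of unknown smoothness. Matsuda (2022) obtained simultaneous adaptation for *linear* combinations of a vector-valued Gaussian signal. Han (2021) proved a limitation of plug-in estimation for discrete distributions, and we borrow his device of pairing each hypothesis with its own loss.

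Our first estimator is a variant of defensive forecasting. Chernov and Vovk (2009) used that method to compete with several experts, each judged by its own proper loss, and for linear $G$ our Lemma 2 is essentially a result of their type. The threshold and the new exponents come from nonlinear functionals such as variance and correlation, which do not minimize any expected loss. Related calibration questions are treated by Jung et al. (2021) and Noarov and Roth (2023). Least squares projection of forecasts onto nonlinear constraints is studied by Nespoli et al. (2025). Unbiased estimation of polynomials by products of independent observations, which we use below the threshold, is standard [see Robins et al. (2008)].

Section 2 introduces the basic estimator and Section 3 states the main results. Section 4 returns to the examples, and Section 5 shows why the risk has to be integrated. Conditions and proofs are collected in Section 6.

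## 2. Preliminaries on coherent curve estimators

Let $H(\beta,L)$ be the Hölder ball on $[0,1]^d$. Its members have derivatives up to order $\lceil\beta\rceil-1$ bounded by $L$, and those of highest order are Hölder continuous with exponent $\beta-\lceil\beta\rceil+1$ and constant $L$ in the maximum distance. Let $\|G\|_s$ be the largest supremum on $[-1,1]^k$ of a partial derivative of $G$ of order at most $s$. With $\|\cdot\|$ the norm of $L^2(P_X)$, the risks are

$$\mathcal R(\hat g)=\{E\|\hat g-g\|^2\}^{1/2},\qquad \mathcal R(\hat Q,G)=\mathcal R\big(G(\hat Q_\cdot)\big).$$

We write $r_n(\beta)=n^{-\beta/(2\beta+d)}$ for the usual regression rate [Stone (1982)]. For $\alpha<d/2$ we define

$$\tau_n=\begin{cases}n^{-3\alpha/(4\alpha+d)},& d/8\le\alpha<d/2,\\ n^{-8\alpha/(8\alpha+3d)},&0<\alpha\le d/8.\end{cases}\tag{2}$$

A *library* is a countable list of triples $(G_j,f_j,\varepsilon_j)$ with weights $\pi_j>0$, $\sum_j\pi_j\le1$. Each $G_j$ is a twice continuously differentiable function of its own list of moments, scaled so that $|G_j|\le1$ and $\sum_l|\partial_lG_j|\le1$. The function $f_j$, with $|f_j|\le1$, is a candidate for $g_j(x)=G_j(P_x)$, and $\varepsilon_j\ge0$ is a tolerance. Define the residuals

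$$e_j(x,Q)=\operatorname{sign}\{G_j(Q)-f_j(x)\}\,\big(|G_j(Q)-f_j(x)|-\varepsilon_j\big)_+ .$$

The observations are processed in order, starting from weights $w_{1j}\propto\pi_j$. At step $t$ we take

$$Q_t(x)\in\arg\min_Q\sum_jw_{tj}\,e_j(x,Q)^2,\tag{3}$$

where $Q$ runs over all laws on $[-1,1]^p$. With $Q=Q_t(X_t)$ and $e=e_j(X_t,Q)$, entry $j$ receives the score

$$\ell_{tj}=-e\,\nabla G_j(\mu(Q))\cdot\{\mu(\delta_{Y_t})-\mu(Q)\}-e^2/4.\tag{4}$$

The weights are updated by

$$w_{t+1,j}\propto w_{tj}(1+\eta\ell_{tj}+\eta^2\ell_{tj}^2),\qquad\sum_jw_{t+1,j}=1,\tag{5}$$

with $\eta=1/25$. Thus an entry gains weight when the new observation pulls $G_j$ towards its candidate. The estimator is the mixture

$$\hat Q_x=n^{-1}\sum_{t=1}^nQ_t(x).\tag{6}$$

We make no claim of computational efficiency for this or the later estimators.

## 3. Main results on coherent estimation

Conditions (C1)–(C3) are listed in Section 6.1. Condition (C1) says that the moments entering $G$ lie in $H(\alpha,L)$. Conditions (C2) and (C3) bound the design density above and below and keep the moments away from the boundary of their range.

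**Theorem 1:** *There is a coherent estimator, depending only on $n$, $d$ and $p$, with the following property. For every $\Gamma$, all $\alpha,\beta,L>0$ and every integer $s\ge\max(2,k\beta/d)$, there is a constant $C$ such that*

$$\mathcal R(\hat Q,G)\le C\{r_n(\beta)+r_n(\alpha)^2\}$$

*whenever $\|G\|_s\le L$, (C1) holds and $g\in H(\beta,L)$. The distribution of $X$ is arbitrary.*

If $\alpha\ge d/2$, then $r_n(\alpha)^2\le n^{-1/2}$, and the bound is $Cr_n(\beta)$ for every $\beta$. Moments that do not enter $G$ need no smoothness. The next result shows that the threshold is sharp.

**Theorem 2:** *Let $\alpha<d/2$. Let $p\ge2$ if $\alpha\ge d/8$, and $p\ge4$ otherwise. There is a finite family $\mathcal G_0$ of polynomials of degree at most two in the first and second moments, not depending on $n$, with the following property. For all large $n$ and every coherent estimator, possibly randomized, there are $G\in\mathcal G_0$ and a distribution such that $X$ is uniform, all conditional moments lie in $H(\alpha,2)$, $g$ is constant, and*

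$$\mathcal R(\hat Q,G)\ge c\,\tau_n,$$

*where $c>0$ does not depend on $n$ or on the estimator.*

A constant has every smoothness, and $\tau_n/r_n(\beta)\to\infty$ for large $\beta$. Since Hölder balls are nested up to a change of radius, it follows that for any $p\ge2$ the rates $r_n(\beta)$ can be attained coherently for all $\beta$ if and only if $\alpha\ge d/2$.

We next consider the reconciliation of arbitrary separate estimates. Put $\iota_n=1+\log n$ if $\alpha=d/2$, and $\iota_n=1$ otherwise. For $\alpha<d/2$, let $\bar g$ be the step function of Lebesgue averages of $g$ over the cubes of a regular partition with side $h\asymp\tau_n^{1/(2\alpha)}$.

**Theorem 3:** *Let $G_1,G_2,\dots$ be functions of the same moments with $\|G_j\|_3\le L$, and let $\pi_j>0$ satisfy $\sum_j\pi_j\le1$. Let $\hat g_j$ be any estimators of $g_j$ computed from an independent sample.*

*(a) There is a coherent estimator such that, under (C1), for every $\alpha$, every design and every $j$,*

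$$\mathcal R(\hat Q,G_j)\le\mathcal R(\hat g_j)+C\Big\{r_n(\alpha)^2+\Big(\frac{\iota_n+\log(1/\pi_j)}n\Big)^{1/2}\Big\}.$$

*(b) Let $\alpha\le1$ and $\alpha<d/2$. There is a randomized coherent estimator, depending on $\alpha$ and $L$, such that under (C1)–(C3), for every $j$,*

$$\mathcal R(\hat Q,G_j)\le C\big\{\mathcal R(\hat g_j)+\|g_j-\bar g_j\|+\tau_n\sqrt{\log(e/\pi_j)}\big\}.$$

*The constants depend only on $\Gamma$, $d$, $p$, $\alpha$ and $L$.*

In the proof of Theorem 2 the possible constant value of each curve is known in advance. Using these values as the $\hat g_j$ shows that $\tau_n$ cannot be improved in part (b). Moreover,

$$\|g-\bar g\|\le Ch^{\min(\beta,1)}\le C\{r_n(\beta)+\tau_n\}\quad\text{if }\alpha\le\tfrac12,\ \beta\ge\alpha,\ g\in H(\beta,L),\tag{7}$$

because $h\lesssim n^{-1/(2\alpha+d)}$ and $h\le h^{2\alpha}\asymp\tau_n$.

For a family $\mathcal G$ of functionals, define

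$$M_n^{\rm coh}=\inf_{\hat Q}\sup_{G\in\mathcal G}\sup_P\mathcal R(\hat Q,G),\qquad M_n^{\rm sep}=\sup_{G\in\mathcal G}\inf_{\hat g}\sup_P\mathcal R(\hat g).$$

Here $P$ runs over the distributions satisfying (C1)–(C3) and $g\in H(\beta,L)$.

**Corollary:** *Let $\alpha\le1/2$, $\alpha<d/2$ and $\beta\ge\alpha$. Let $p$ be as in Theorem 2, let $\Gamma$ contain the first and second moments, and let $L$ and $n$ be sufficiently large.*

*(a) If $\mathcal G$ is a fixed finite family containing $\mathcal G_0$, with $\|G\|_3\le L$ for its members, then*

$$c\,(M_n^{\rm sep}+\tau_n)\le M_n^{\rm coh}\le C\,(M^{\rm sep}_{\lfloor n/2\rfloor}+\tau_n).$$

*(b) If $\alpha\ge d/8$, $s\ge3$ and $\mathcal G=\{G:\|G\|_s\le L\}$, then*

$$c\,\{r_n(\beta)+\tau_n\}\le M_n^{\rm coh}\le C\{r_n(\beta)+\tau_n^{1-k/(2s)}\}.$$

*In contrast, $M_n^{\rm sep}\le Cr_n(\beta)$ whenever $2\alpha/d>\beta/(2\beta+d)$.*

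For $d=1$ and $\beta=2$, part (b) gives the values $2/7$ and $1/5$ quoted in the Introduction. For $d\ge2$ and $1/2<\alpha<d/2$, Theorem 2 shows that coherence has a polynomial price, but we have not determined that price for general smooth curves.

## 4. Variance, skewness and correlation function estimation

Variances and covariances are polynomials in the moments, so the theorems apply directly.

Correlation and skewness are singular where a variance vanishes. Suppose the true variances are at least $1/L$. Replace $G$ by a smooth function that agrees with it where the variances are at least $1/(2L)$. The two versions of $G(\hat Q_x)$ differ only if $|\mu(\hat Q_x)-\mu(x)|$ exceeds a positive constant. By (12) below and Markov's inequality, the set of such $x$ has expected design measure $O(r_n(\alpha)^4+\iota_n/n)$. Hence Theorems 1 and 3(a) hold for the correlation of $\hat Q_x$, and for its skewness truncated at a sufficiently large fixed level. Either may be set to zero where it is undefined.

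Now take the setting of Müller (2007), with $d=1$ and $\alpha=2$, and a finite list of functionals. Reserve $n/\log n$ observations for reconciliation, and compute any separate estimates from the rest, for example truncated versions of his corrected estimates. Theorem 3(a) has leading constant one, and its additional term is $O\{(\log n/n)^{1/2}\}=o(n^{-2/5})$. The separate curves can therefore be replaced by those of one conditional distribution without increasing the leading term of any integrated risk of order $n^{-2/5}$.

One may also take as candidates an $n^{-1/2}$-net of bounded straight lines for each functional. Then every curve on the list that happens to be linear is recovered with risk $O\{(\log n/n)^{1/2}\}$. This is an integrated and simultaneous form of linear unbiasedness.

## 5. A pointwise example

The estimator (6) learns from the whole design which functionals are smooth. At a single point, the mean, second moment and variance of Example 1 already conflict, for every $\alpha$.

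**Proposition:** *Let $p=1$, $\alpha>0$ and $x_0\in[0,1]^d$, and consider uniform designs with all conditional moments in $H(\alpha,2)$. No coherent estimator has all three of the following properties at $x_0$, uniformly over this class:*

1. *its error for the mean is $o_P(n^{-\alpha/(4\alpha+d)})$;*
2. *its error for the second moment is $o_P(n^{-2\alpha/(4\alpha+d)})$ when the second moment is constant;*
3. *its error for the variance is $o_P(n^{-2\alpha/(4\alpha+d)})$ when the variance is constant.*

The first rate is polynomially slower than $r_n(\alpha)$, and the second is polynomially slower than $r_n(\beta)$ for $\beta>2\alpha$. Theorem 1 therefore has no pointwise analogue, even with logarithmic losses.

## 6. Technical details and proofs

### 6.1. *Assumptions and auxiliary results*

Let $T=\mu(\delta_Y)$ be the vector of monomials of $Y$. The moment space $\mathcal K=\{\mu(Q)\}$ is compact and convex, and it contains the moment vector of the uniform law in its interior.

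(C1) The components of $\mu(\cdot)$ belong to $H(\alpha,L)$.

(C2) $X$ has a density with values in $[1/L,L]$.

(C3) $\mu(x)$ has distance at least $1/L$ from the boundary of $\mathcal K$ for all $x$.

All minimizations below are of continuous functions over compact sets, and minimizers are chosen measurably. In the same way, a $\mathcal K$-valued estimator can be represented by a coherent one. Constants $c,C$ may change from line to line. Upper bounds need only be proved for large $n$.

For $\alpha<d/2$, let $h\asymp\tau_n^{1/(2\alpha)}$ with $1/h$ an integer, and put $N=h^{-d}$ and $\lambda=n/N$. Substitution in (2) gives

$$\begin{aligned}&N\lambda^3\tau_n^4\asymp1,\quad\lambda\gtrsim1,\quad\lambda\tau_n\lesssim1&&\text{if }d/8\le\alpha<d/2,\\&N\lambda^4\tau_n^4\asymp1,\quad\lambda\lesssim1&&\text{if }\alpha\le d/8.\end{aligned}\tag{8}$$

The order of $\lambda$ is a positive power of $n$ for $\alpha>d/8$ and a negative power for $\alpha<d/8$.

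The first lemma is a standard exponential weights inequality [compare Cesa-Bianchi and Lugosi (2006)].

**Lemma 1:** *For $\eta>0$, uniformly bounded scores $\ell_{tj}$ and weights (5) started at $w_{1j}\propto\pi_j$, every $j$ satisfies*

$$\sum_t\ell_{tj}1\{\eta\ell_{tj}\le1\}\le\eta^{-1}\log(1/\pi_j)+\sum_t\sum_iw_{ti}(\ell_{ti}+\eta\ell_{ti}^2).$$

*Proof.* Run (5) from $\pi$ without normalizing. Since $1+v+v^2\ge\exp(v1\{v\le1\})$ for all real $v$, the final weight of $j$ is at least $\pi_j\exp(\eta\sum_t\ell_{tj}1\{\eta\ell_{tj}\le1\})$. The total weight starts at most at one. At step $t$ it is multiplied by $1+\sum_iw_{ti}(\eta\ell_{ti}+\eta^2\ell_{ti}^2)$. Compare the two, take logarithms, and use $\log(1+v)\le v$. ∎

For functions of $t$, $x$ and the data, write $\langle Z\rangle=n^{-1}\sum_tE\int Z_t(x)\,dP_X(x)$. Define the Taylor remainder

$$R_j=g_j(x)-G_j(Q_t(x))-\nabla G_j(\mu(Q_t(x)))\cdot\{\mu(x)-\mu(Q_t(x))\},$$

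and abbreviate $e_j=e_j(x,Q_t(x))$.

**Lemma 2:** *For the procedure (3)–(5), put $B_j=2\langle R_j^2\rangle+50\log(1/\pi_j)/n$. If $\varepsilon_j=0$, then*

$$\langle\{G_j(Q_t)-g_j\}^2\rangle\le\|f_j-g_j\|^2+B_j.\tag{9}$$

*If $|f_j-g_j|\le\varepsilon_j$ everywhere, then*

$$\langle e_j^2\rangle\le B_j.\tag{10}$$

*Proof.* The objective in (3) is differentiable along the segment from $Q_t(x)$ to $P_x$, and it is minimal at $Q_t(x)$. Hence

$$\sum_jw_{tj}\,e_j\,\nabla G_j(\mu(Q_t(x)))\cdot\{\mu(x)-\mu(Q_t(x))\}\ge0.$$

The scaling gives $|e_j|\le2$ and $|\ell_{tj}|\le\frac52|e_j|$, so $\eta\ell_{tj}\le1$ and $\eta\ell_{tj}^2\le e_j^2/4$. Therefore $\sum_jw_{tj}(\ell_{tj}+\eta\ell_{tj}^2)$ has nonpositive expectation given $X_t$ and the past. Since $X_t$ is independent of the past, Lemma 1 yields

$$\big\langle e_j\{G_j(Q_t)-g_j+R_j\}-e_j^2/4\big\rangle\le25\log(1/\pi_j)/n.\tag{11}$$

If $\varepsilon_j=0$, then

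$$\{G_j(Q_t)-g_j\}^2=(f_j-g_j)^2+2e_j\{G_j(Q_t)-g_j\}-e_j^2.$$

Inserting (11) and using $-2e_jR_j\le e_j^2/2+2R_j^2$ gives (9). If $|f_j-g_j|\le\varepsilon_j$, then $e_j\{G_j(Q_t)-g_j\}\ge e_j^2$. Now (11) and $e_jR_j\ge-e_j^2/4-R_j^2$ give (10). ∎

The next lemma is the key to the rate $n^{-3\alpha/(4\alpha+d)}$. An unbiased estimate of a squared residual, computed from averages with noise level $\sigma$, has variance of order $\sigma^4$. The lemma replaces the squared residual by a lower bound that still controls the least squares fit, and whose weighted variance is of order $\sigma^6$ when the fit is good.

Fix $z_0\in\mathbb R^k$ and $\sigma\le1$, and let $B(\varrho)$ be the closed ball of radius $\varrho$ about $z_0$. For a polynomial

$$q(z)=a+b\cdot(z-z_0)+(z-z_0)^TD(z-z_0)$$

with $D$ symmetric, put $|q|_\sigma=|a|+\sigma|b|+\sigma^2|D|$. This norm is equivalent to the supremum and to the root mean square of $q$ on $B(\sigma)$, with constants depending only on $k$. For a probability vector $w$, let $(\cdot,\cdot)_w$ and $\|\cdot\|_w$ be the inner product and norm of $\ell^2(w)$.

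**Lemma 3:** *There are positive constants $c_0,C_1,C$, depending only on $k$, with the following property. Let $r\le\sigma$. Let the functions $F_j$ have derivatives of orders one to three bounded by one in operator norm on $B(C_1\sigma)$, and let $|F_j(z_0)|\le\sigma$. Let $\tilde F_j$ be their quadratic Taylor polynomials at $z_0$. For every $w$ there are $\hat z\in B(C_1\sigma)$ and polynomials $q_j$ of degree at most two such that*

(i) $|q_j|_\sigma\le C\sigma$ *for all* $j$;

(ii) $\sum_jw_j|q_j|_\sigma^2\le C\{\|F(\hat z)\|_w^2+\sigma^4\}$;

(iii) $2(\tilde F(\theta),q(\theta))_w-\|q(\theta)\|_w^2\ge2c_0\|F(\hat z)\|_w^2-r^6$ *for all* $\theta\in B(r)$.

*Proof.* Let $z^*$ minimize $\|F\|_w$ over $B(\sigma)$.

Suppose first that $\|F(z^*)\|_w\ge12\sigma^2$. Take $\hat z=z^*$ and the constant polynomials $q=F(z^*)$, so that (i) and (ii) hold. Optimality gives $(q,DF(z^*)(\theta-z^*))_w\ge0$. Taylor's formula gives

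$$\|\tilde F(\theta)-q-DF(z^*)(\theta-z^*)\|_w\le3\sigma^2.$$

The left side of (iii) is thus at least $\|q\|_w^2-6\sigma^2\|q\|_w\ge\|q\|_w^2/2$.

Now suppose that $\|F(z^*)\|_w<12\sigma^2$. Put $A=DF(z_0)$, and let $v(z)\in\mathbb R^k$ solve the ridge problem

$$\Lambda(z)=\min_v\big\{\|\tilde F(z)-Av\|_w^2+\sigma^2|v|^2\big\}.$$

Set $q(z)=\tilde F(z)-Av(z)$. Both $v$ and $q$ are linear in $\tilde F(z)$, hence quadratic in $z$. The normal equation $A^*q=\sigma^2v$ gives

$$(\tilde F,q)_w=\|q\|_w^2+\sigma^2|v|^2=\Lambda.$$

For $z\in B(\sigma)$, the trial value $v=z-z^*$ shows that $\Lambda(z)\le C\sigma^4$. So $|v|\le C\sigma$ and $\|q\|_w\le C\sigma^2$ on $B(\sigma)$. Now (i) follows from $|q_j|\le|\tilde F_j|+|v|$, and (ii) follows by averaging $\|q\|_w^2$ over $B(\sigma)$.

Choose $C_1$ so that $z-v(z)\in B(C_1\sigma)$ for all $z\in B(\sigma)$, and let $\hat z$ minimize $\|F\|_w$ over $B(C_1\sigma)$. For $\theta\in B(r)$ and $v=v(\theta)$, Taylor's formula gives

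$$\|F(\hat z)\|_w\le\|F(\theta-v)\|_w\le\|q(\theta)\|_w+r^3+r|v|+|v|^2\le\|q(\theta)\|_w+C\sigma|v|+r^3.$$

Hence $\|F(\hat z)\|_w^2\le C\{\Lambda(\theta)+r^6\}$. The left side of (iii) is at least $\Lambda(\theta)$, which completes the proof. ∎

### 6.2. *Proof of Theorem 1 and Theorem 3(a)*

We use the Kolmogorov–Tikhomirov entropy bound [van der Vaart and Wellner (1996), Theorem 2.7.1]. A Hölder ball of smoothness $\beta$ on a cube of dimension $d$ has an $\varepsilon$-net in the supremum norm of log-cardinality at most $C\varepsilon^{-d/\beta}$. The constant in its proof is locally bounded in $\beta$.

*The library.* Take any $\Gamma$ and integers $s\ge2$ and $K,i,a\ge1$, and put $\varepsilon=2^{-i}$. Include all triples $(G,f,2\varepsilon)$ in which $G$ belongs to an $\varepsilon$-net of $\{\|G\|_s\le1/k\}$, with centers in that set, and $f$ belongs to an $\varepsilon$-net of $H(a/i,K)$, truncated to $[-1,1]$. The nets are chosen of minimal size. Give this group a total weight $c(\Gamma,s,K)(ia)^{-2}$, divided equally among its members, with constants chosen so that all weights sum to at most one. Include further groups of the same kind in which $G$ is a single moment.

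Let $g\in H(\beta,L)$ with $|g|\le1$, and let $i\ge2/\beta$. With $a=\lfloor i\beta\rfloor$ and $K\ge dL$, we have $g\in H(a/i,K)$ and $\varepsilon^{-di/a}\le C\varepsilon^{-d/\beta}$. So if $\|G\|_s\le1/k$, some entry $j$ approximates both $G$ and $g$ within $\varepsilon$ and has

$$\log(1/\pi_j)\le C(\varepsilon^{-k/s}+\varepsilon^{-d/\beta}).$$

If $G$ is a single moment, we may take $G_j=G$ and omit the term $\varepsilon^{-k/s}$.

*The moments.* Put $\Delta=\mu(Q_t(x))-\mu(x)$. For a single moment the remainder $R_j$ vanishes. The error $|\Delta_l|$ is at most $|e_j|+4\varepsilon$, so (10) gives

$$\langle1\{|\Delta_l|>5\varepsilon\}\rangle\le C\varepsilon^{-2-d/\alpha}/n$$

for every sufficiently small dyadic $\varepsilon$. By monotonicity, $\langle1\{|\Delta_l|>u\}\rangle\le Cu^{-2-d/\alpha}/n$ for all $0<u\le2$. Integrating,

$$\langle|\Delta|^4\rangle\le Cr_n(\alpha)^4+\frac Cn\int_{r_n(\alpha)}^2u^{1-d/\alpha}du\le C\{r_n(\alpha)^4+\iota_n/n\}.\tag{12}$$

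*Averaging.* Expand $G(\hat Q_x)$ and each $G(Q_t(x))$ about $\mu(x)$. Moments are linear in the law, so the linear terms agree after averaging over $t$. Thus $G(\hat Q_x)$ differs from $n^{-1}\sum_tG(Q_t(x))$ by at most $Cn^{-1}\sum_t|\Delta|^2$. The inequalities of Minkowski and Jensen give

$$\mathcal R(\hat Q,G)\le\langle\{G(Q_t)-g\}^2\rangle^{1/2}+C\langle|\Delta|^4\rangle^{1/2}.\tag{13}$$

*Conclusion.* For Theorem 1, rescale $G$ so that $\|G\|_s\le1/k$, and take a dyadic $\varepsilon\asymp r_n(\beta)$. The approximating entry satisfies $|f_j-g_j|\le2\varepsilon=\varepsilon_j$ and $|R_j|\le C|\Delta|^2$. Since $k/s\le d/\beta$, (10) yields

$$\langle\{G(Q_t)-g\}^2\rangle\le C\{\varepsilon^2+\langle|\Delta|^4\rangle+\varepsilon^{-d/\beta}/n\}.$$

Combine this with (12) and (13), noting that $\iota_n/n\le Cr_n(\beta)^2$.

For Theorem 3(a), condition on the independent sample and truncate the $\hat g_j$ to $[-L,L]$. Halve the weights of the library, and add the entries $(G_j/(kL),\hat g_j/(kL),0)$ with weights $\pi_j/2$. The claim follows from (9), (12) and (13). ∎

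### 6.3. *Proof of Theorem 2*

Unused coordinates of $Y$ are taken to be independent and uniform. For the others we use densities, relative to the uniform law on the cube, of the form

$$f_{m,S}(y)=1+3\,m\cdot y+\operatorname{tr}\{(S-I/3)\psi(y)\}.\tag{14}$$

Here $\psi(y)$ has diagonal entries $\frac{45}4(y_a^2-\frac13)$ and off-diagonal entries $\frac92y_ay_b$. For $(m,S)$ near $(0,I/3)$, this density lies between $1/2$ and $2$, and it has mean $m$ and second moment matrix $S$. All its moments are affine in $(m,S)$, with uniformly bounded coefficients. Put $\rho=\kappa h^\alpha$ for a small constant $\kappa$, so that $\rho^2\asymp\kappa^2\tau_n$. The design is uniform throughout.

**The case $d/8\le\alpha<d/2$.** Let $Y$ be bivariate, and let $\mathcal G_0$ consist of the entries of the second moment matrix $S(Q)$ and of the covariance matrix $\Sigma(Q)$.

Choose a smooth, compactly supported $\varphi$ with $\sum_{c\in\mathbb Z^d}\varphi(x-c)^2=1$, and put $\varphi_c(x)=\varphi(x/h-c)$. Let the $\xi_c$ be independent and uniform on $\{-1,1\}^2$. For $0\le\vartheta\le1$, use (14) with

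$$m(x)=\rho\sum_c\xi_c\varphi_c(x),\qquad S(x)=I/3+\vartheta\{m(x)m(x)^T-\rho^2I\}.$$

For small $\kappa$, all conditional moments lie in $H(\alpha,2)$. At $\vartheta=0$ we have $S\equiv I/3$, and at $\vartheta=1$ we have $\Sigma\equiv(1/3-\rho^2)I$.

For every law $Q$, the matrix $S(Q)-\Sigma(Q)$ has rank at most one. Hence, in the Frobenius norm,

$$|S(Q)-I/3|+|\Sigma(Q)-(1/3-\rho^2)I|\ge\rho^2.\tag{15}$$

Suppose the laws of the data at $\vartheta=0$ and $\vartheta=1$, mixed over $\xi$, are within $1/2$ in total variation. By (15), either the $L^2$ error for $S$ under the first, or that for $\Sigma$ under the second, is at least $\rho^2/2$ with probability at least $1/4$. This implies the theorem, so it remains to bound the total variation.

Up to an exponentially small probability, we may replace the sample by a Poisson process with intensity $\Lambda=2nf_{m(x),S(x)}(y)$. Its derivative in $\vartheta$ is $\sum_{c,c'}b_{cc'}$, where

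$$b_{cc'}(x,y)=2n\rho^2\varphi_c(x)\varphi_{c'}(x)\operatorname{tr}\{(\xi_c\xi_{c'}^T-1\{c=c'\}I)\psi(y)\}.$$

Only $O(N)$ of these terms are nonzero, and each integrates to zero in $y$. Given $\xi$, the score is $\sum_{c,c'}V_{cc'}$, with $V_{cc'}=\sum_i(b_{cc'}/\Lambda)(X_i,Y_i)$.

Let $\tilde V_{cc'}$ be the conditional expectation of $V_{cc'}$ given the data and all $\xi_e$ with $e\notin\{c,c'\}$. The score of the mixture is $E(\sum\tilde V_{cc'}\mid\text{data})$. Each $\tilde V_{cc'}$ is centered. It depends only on the observations in $D=\operatorname{supp}\varphi_c\cup\operatorname{supp}\varphi_{c'}$ and on those $\xi_e$ for which $\operatorname{supp}\varphi_e$ meets $D$. So it is independent of all but a bounded number of the others, and the Fisher information of the mixture satisfies

$$\mathcal I(\vartheta)\le CN\max_{c,c'}E\tilde V_{cc'}^2.\tag{16}$$

Fix $c,c'$ and condition on the other $\xi_e$. Then $\omega=(\xi_c,\xi_{c'})$ is uniform on at most 16 values. Let $\Lambda_\omega$ be the intensity over $D$, and let $\Lambda_0$ be the intensity at one fixed value of $\omega$. Regard

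$$a_\omega=\Lambda_\omega/\Lambda_0-1,\qquad b_\omega=b_{cc'}/\Lambda_0$$

as elements of $L^2(\Lambda_0)$, with norm $\|\cdot\|_0$ and inner product $(\cdot,\cdot)_0$. They satisfy $\|a_\omega\|_0^2\le C\lambda\rho^2$ and $\|b_\omega\|_0^2\le C\lambda\rho^4$.

Let $\mathcal L(a)$ be the likelihood ratio of the Poisson process with intensity $(1+a)\Lambda_0$ to that with intensity $\Lambda_0$. Then $E_0\mathcal L(a)\mathcal L(a')=\exp(a,a')_0$. By Bayes' formula,

$$\tilde V_{cc'}=\frac{E_\omega\,\partial_u\mathcal L(a_\omega+ub_\omega)|_{u=0}}{E_\omega\mathcal L(a_\omega)},$$

and the denominator is at least $1/16$. Expanding the exponential in tensor powers gives

$$E\tilde V_{cc'}^2\le16\,E_0\big\{E_\omega\,\partial_u\mathcal L(a_\omega+ub_\omega)|_{u=0}\big\}^2\le16\sum_{l\ge1}\frac{l^2}{l!}\big\|E_\omega\,b_\omega\otimes a_\omega^{\otimes(l-1)}\big\|_0^2.$$

The term $l=1$ vanishes, because $E_\omega b_\omega=0$. For $l=2$, note that $b_\omega$ is centered and even in $\omega$, while the contribution of the mean $m$ to $a_\omega$ is affine in $\omega$. That contribution therefore drops out. The rest of $a_\omega$ has squared norm at most $C\lambda\rho^4$, so this term is at most $C\lambda^2\rho^8$. Since $\lambda\rho^2\le C$ by (8), the terms with $l\ge3$ sum to at most $C\lambda^3\rho^8$.

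By (8) and (16), $\mathcal I(\vartheta)\le CN\lambda^3\rho^8\le C\kappa^8$. The total variation is at most $\frac12\int_0^1\mathcal I(\vartheta)^{1/2}d\vartheta$, which is small for small $\kappa$.

**The case $\alpha<d/8$.** Let $Y$ have four components, and regard its mean as $m=(m_1,m_2)\in\mathbb C^2$. Add to $\mathcal G_0$ the real functionals defined by

$$G_0=|m_1|^2+|m_2|^2,\qquad G_1=|m_1|^2-|m_2|^2,\qquad G_2+iG_3=2m_1\bar m_2.$$

Since $G_1^2+G_2^2+G_3^2=G_0^2$, every law satisfies

$$|G_0-2\rho^2|+|G_1|+|G_2|+|G_3|\ge2\rho^2.\tag{17}$$

For $a=1,2,3$, the Hermitian form $G_a$ has eigenvalues $\pm1$. So there is a unitary $U_a$ with $G_a(U_av)=|v_1|^2-|v_2|^2$.

We construct a random field on the unit circle. Let $\phi$ be smooth, supported in $(0,1)^d$, and equal to one at distance at least $1/(9d)$ from the boundary. With independent $\chi_{s,c}$, uniform on $[-\pi,\pi]$, put

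$$\zeta(x)=\exp\Big\{i\sum_{s=0}^{3d}\sum_{c\in\mathbb Z^d}\chi_{s,c}\,\phi\Big(\frac xh-c-\frac{s}{3d+1}(1,\dots,1)\Big)\Big\}.$$

Each coordinate of a point lies within $1/(9d)$ of a cell boundary, on the scale $x/h$, for at most one shift $s$. For any three points there is thus a shift for which all three lie where the bumps equal one.

Consider a product of at most three factors $\zeta(x_l)$ or $\overline{\zeta(x_l)}$, with unequal numbers of the two kinds. For the shift just found, some $\chi_{s,c}$ enters the exponent with a nonzero integer coefficient. The product therefore has mean zero.

Let $\zeta_1,\zeta_2$ be independent copies of $\zeta$. Under hypothesis $a$, use (14) with $S=I/3$ and $m=\rho\,U_a(\zeta_1,\zeta_2)^T$. For small $\kappa$, all moments lie in $H(\alpha,2)$, and $G_0\equiv2\rho^2$, $G_a\equiv0$. The mixed moments of the field $m$ of orders one and three vanish, and

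$$E\,m(x)m(x')^T=0,\qquad E\,m(x)m(x')^*=\rho^2E\{\zeta(x)\overline{\zeta(x')}\}\,I.$$

All mixed moments up to order three are therefore the same under the three hypotheses.

Given the design, join two points if their maximum distance is less than $h$. The responses in different connected components are independent under each mixture. In a component with $l$ points, their density is $E\prod_i\{1+3m(X_i)\cdot y_i\}\ge2^{-l}$. Between two hypotheses, these densities agree if $l\le3$, and otherwise differ by at most $C2^l\rho^4$. The squared Hellinger distance for the component is thus at most $C8^l\rho^81\{l\ge4\}$.

Counting spanning trees, the expected number of components of size $l$ is at most

$$\frac{n^l}{l!}\,l^{l-2}(2h)^{d(l-1)}\le n(C\lambda)^{l-1}.$$

Since $\lambda\to0$, subadditivity and (8) bound the squared Hellinger distance of the full samples by $Cn\lambda^3\rho^8=CN\lambda^4\rho^8\le C\kappa^8$. For small $\kappa$, the three mixtures are then within $1/8$ of each other in total variation.

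By (17), one of its four terms, evaluated at $\hat Q_x$, always has $L^2$ norm at least $\rho^2/2$. One of these four events has probability at least $1/4$ under hypothesis 1, and hence at least $1/8$ under each hypothesis. Under at least one hypothesis, that term is the estimation error of a constant curve. ∎

### 6.4. *Proof of Theorem 3(b)*

Write $\tau=\tau_n$, and let $I_1,\dots,I_N$ be the cubes of side $h$. Rescale the $G_j$ so that their derivatives of orders one to three have operator norm at most one. Events of probability $O(1/n)$ contribute $O(\tau^2)$ to the squared risk. We discard them, and the estimator returns a fixed law whenever the construction is undefined.

*Reduction.* A regressogram computed from half of the sample, with bins of side about $(\log n/n)^{1/(2\alpha+d)}$, gives points $z_t\in\mathcal K$ such that

$$\max_t\sup_{x\in I_t}|z_t-\mu(x)|\le r:=C(\log n/n)^{\alpha/(2\alpha+d)}\tag{18}$$

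with probability $1-O(1/n)$. This follows from (C1), (C2) and Hoeffding's inequality. By (2), $r^3\le C\tau$. Condition on the $z_t$ and on the $\hat g_j$.

Let $a_{tj}$ be the point of $[G_j(z_t)-r,\,G_j(z_t)+r]$ nearest to the Lebesgue average of $\hat g_j$ over $I_t$, and let $a_j$ be the resulting step function. This interval contains $g_j(I_t)$, so by (C2),

$$\|a_j-g_j\|\le C\{\|\hat g_j-g_j\|+\|g_j-\bar g_j\|\}.$$

Put $F_{tj}=G_j-a_{tj}$, and let $\tilde F_{tj}$ be its quadratic Taylor polynomial at $z_t$. Let $\theta_t=E(T\mid X\in I_t)$, so that $|\theta_t-z_t|\le r$. A Taylor expansion about $\theta_t$, whose linear term averages to zero, gives

$$G_j(\theta_t)=E\{g_j(X)\mid X\in I_t\}+O(h^{2\alpha}).\tag{19}$$

Consequently,

$$N^{-1}\sum_t\tilde F_{tj}(\theta_t)^2\le C\{\|a_j-g_j\|^2+\tau^2\}.$$

It therefore suffices to construct $\hat z_t\in\mathcal K$ such that, for every $j$,

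$$\frac1N\sum_tE\,F_{tj}(\hat z_t)^2\le\frac CN\sum_t\tilde F_{tj}(\theta_t)^2+C\tau^2\log(e/\pi_j).\tag{20}$$

The estimator is then a law with moments $\hat z_t$ on $I_t$.

From the remaining observations, take a Poisson number with mean $n/4$. The counts in the cubes are independent, with means of order $\lambda$. Given the counts, the vectors $T$ in $I_t$ are independent and identically distributed with mean $\theta_t$.

For a polynomial $q$ of degree at most two, let $q[u,u']$ be the symmetric function, affine in each argument, with $q[u,u]=q(u)$. For independent arguments with mean $\theta_t$, its expectation is $q(\theta_t)$.

We visit the cubes in order and update the weights by (5). The point $\hat z_t$ is chosen before the observations in $I_t$ are used. Write $E_t$ for expectation given the earlier cubes.

**The case $d/8<\alpha<d/2$.** With probability $1-O(1/n)$, each cube contains at least $4M$ observations, for a fixed integer $M\asymp\lambda$. Condition on this event. Put $\sigma=M^{-1/2}$ and $\eta=1/(N\tau^2)$. By (2) and (8), for large $n$,

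$$r\le\sigma,\qquad\eta\sigma^6\asymp\tau^2,\qquad\eta\sigma^2\asymp n^{-(d-2\alpha)/(4\alpha+d)}.\tag{21}$$

By (C3), the ball of radius $C_1\sigma$ about $z_t$ lies in $\mathcal K$. Apply Lemma 3 to $(F_{tj})_j$, $z_t$ and $w_t$ to obtain $\hat z_t$ and $q_{tj}$.

Let $U_1,\dots,U_4$ be the averages of $T$ over four disjoint batches of $M$ observations in $I_t$. Use the scores

$$\ell_{tj}=c_0F_{tj}(\hat z_t)^2-2\tilde F_{tj}[U_1,U_2]\,q_{tj}[U_3,U_4]+q_{tj}[U_1,U_2]\,q_{tj}[U_3,U_4].$$

By independence of the batches,

$$E_t\ell_{tj}=c_0F_{tj}(\hat z_t)^2-(2\tilde F_{tj}q_{tj}-q_{tj}^2)(\theta_t)\ge c_0F_{tj}(\hat z_t)^2-\tilde F_{tj}(\theta_t)^2.\tag{22}$$

For each fixed $u\ge2$, Hoeffding's inequality and $r\le\sigma$ give $E|U_l-z_t|^u\le C_u\sigma^u$. Hence $q[U_1,U_2]$ has $L^u$ norm at most $C_u|q|_\sigma$. Also $|\tilde F_{tj}|_\sigma$, $|F_{tj}(\hat z_t)|$ and $|q_{tj}|_\sigma$ are all at most $C\sigma$, the last by Lemma 3(i). Thus

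$$(E_t|\ell_{tj}|^u)^{1/u}\le C_u\sigma\{|F_{tj}(\hat z_t)|+|q_{tj}|_\sigma\}\le C_u\sigma^2.\tag{23}$$

Use the equality in (22) with Lemma 3(iii), and the first inequality in (23) with Lemma 3(ii). Writing $\Phi_t=\|F_t(\hat z_t)\|_{w_t}^2$, we obtain from (21), for large $n$,

$$\sum_jw_{tj}E_t(\ell_{tj}+\eta\ell_{tj}^2)\le-c_0\Phi_t+r^6+C\eta\sigma^2(\Phi_t+\sigma^4)\le C\tau^2.$$

The truncation in Lemma 1 is harmless. Indeed, by (21) and (23), for a sufficiently large fixed $u$,

$$E\,\ell_{tj}1\{\eta\ell_{tj}>1\}\le\eta^{-1}E|\eta\ell_{tj}|^u\le C_uN\tau^2(\eta\sigma^2)^u\le C\tau^2.$$

Lemma 1 now gives $N^{-1}\sum_tE\ell_{tj}\le\tau^2\log(1/\pi_j)+C\tau^2$. With (22), this proves (20).

**The case $\alpha\le d/8$.** Let $\hat z_t$ minimize $\|F_t\|_{w_t}$ over $\mathcal K$, and take $\eta=\tau^2$. If $I_t$ contains fewer than four observations, put $\ell_{tj}=0$. Otherwise use the first four and put

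$$\ell_{tj}=\tfrac12F_{tj}(\hat z_t)^2-\tilde F_{tj}[T_1,T_2]\,\tilde F_{tj}[T_3,T_4].$$

The probability $p_t$ of at least four observations is of order $\lambda^4$, uniformly in $t$. The scores are bounded by a constant, so $\eta\ell_{tj}\le1$ for large $n$, and

$$E_t\ell_{tj}=p_t\{\tfrac12F_{tj}(\hat z_t)^2-\tilde F_{tj}(\theta_t)^2\},\qquad E_t\ell_{tj}^2\le Cp_t.$$

Since $\theta_t\in\mathcal K$,

$$\|F_t(\hat z_t)\|_{w_t}^2\le\|F_t(\theta_t)\|_{w_t}^2\le2\|\tilde F_t(\theta_t)\|_{w_t}^2+r^6.$$

Lemma 1 therefore yields

$$\sum_tp_t\,E\{\tfrac12F_{tj}(\hat z_t)^2-\tilde F_{tj}(\theta_t)^2\}\le\tau^{-2}\log(1/\pi_j)+C\tau^2\sum_tp_t.$$

Dividing by $N\lambda^4\asymp\tau^{-4}$ gives (20). ∎

### 6.5. *Proofs of the Corollary and the Proposition*

*Corollary.* The distributions in Section 6.3 satisfy (C1)–(C3) for large $L$ and $n$, so $M_n^{\rm coh}\ge c\tau_n$. Clearly $M_n^{\rm coh}\ge M_n^{\rm sep}$. The family contains the functional $E(Y_1^2\mid X=x)$. The standard regression lower bound [Stone (1982)], applied to small $\beta$-Hölder perturbations of $S$ in (14), therefore gives $M_n^{\rm sep}\ge cr_n(\beta)$. This proves both lower bounds. The upper bound in (a) follows by splitting the sample and applying Theorem 3(b) and (7).

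For (b), we first construct a separate estimator from a functional $G'$ with $\|G'\|_3\le L$. Partition the domain into $N'\asymp n/\log^2n$ cubes, and compute pilot values satisfying (18) from half of the sample. With probability $1-O(1/n)$, the other half supplies two batches of size $M'\asymp\log^2n$ in every cube. On each cube put $Z=\tilde G'[U_1,U_2]$, where $\tilde G'$ is the quadratic Taylor polynomial of $G'$ at the pilot value and $U_1,U_2$ are the batch averages.

Given the pilot, these values are independent with variance $O(1/M')$. Suppose $g=G\circ\mu\in H(\beta,L)$. As in (19), the mean of the step function $Z$ is uniformly within

$$C\{N'^{-\min(\beta,1)/d}+N'^{-2\alpha/d}+r^3+\|G-G'\|_0\}$$

of $g$. Project $Z$ in $L^2(dx)$ onto piecewise polynomials of degree less than $\beta$ on cubes of side about $n^{-1/(2\beta+d)}$, and truncate to $[-L,L]$. Each orthonormal coefficient of the projection has variance at most $C/(M'N')\le C/n$. Since $\alpha\le1/2$, the resulting estimator of $g$ satisfies

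$$\mathcal R(\hat g)\le C\{r_n(\beta)+N'^{-2\alpha/d}+r^3+\|G-G'\|_0\}.\tag{24}$$

Note that $3\alpha/(2\alpha+d)\ge\min(2\alpha/d,1/2)$. Taking $G'=G$ in (24) thus proves the assertion about $M_n^{\rm sep}$.

For the coherent bound, let the $G_j$ form a $\tau_n$-net of $\mathcal G$ with equal weights, so that $\log(1/\pi_j)\le C\tau_n^{-k/s}$. Apply Theorem 3(b) to the estimators just constructed, on an independent half of the sample. For $\alpha\ge d/8$ we have $n^{-2\alpha/d}\le\tau_n$. The upper bound follows from (7) and (24), since the logarithmic factors are absorbed by $\tau_n^{-k/(2s)}$. ∎

*Proposition.* Here let $h=n^{-1/(4\alpha+d)}$ and $\rho=\kappa h^\alpha$. Put $m(x)=\rho\,\varphi((x-x_0)/h)$, where $\varphi$ is smooth and compactly supported with $\varphi(0)=1$. Use (14) with $S=1/3$ under $P_0$, and with $S=1/3+m^2$ under $P_1$. The second moment is constant under $P_0$, and the variance is constant under $P_1$.

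The Kullback–Leibler divergence between the samples is at most $Cnh^d\rho^4=C\kappa^4$. For small $\kappa$, their total variation distance is therefore at most $1/4$.

If the mean of $\hat Q_{x_0}$ is within $\rho/2$ of $\rho$, then its second moment and its variance differ by at least $\rho^2/4$. One of them is then at least $\rho^2/8$ away from $1/3$. Consider the three events that the mean is off by $\rho/2$, that the second moment is off by $\rho^2/8$, and that the variance is off by $\rho^2/8$. Their probabilities under $P_0$, $P_0$ and $P_1$, respectively, sum to at least $3/4$. This contradicts properties 1–3. ∎
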